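# SHARP RADIUS AND BANDWIDTH THRESHOLDS FOR POSITION–TANGENT SPECTRAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separating manifolds that cross calls for a graph that compares tangent directions as well as positions. The graph of Intersection-aware Tangent-decomposition Clustering (ITC) is known to give consistent spectral clustering on two balanced orthogonal segments, at a fixed radius above an explicit cutoff and under assumed tangent accuracy. We determine how far the radius can shrink. With $N$ points per segment and neighborhoods of size $\gg\log N$, the method is consistent if and only if $r\sqrt N\to\infty$. This threshold lies far above the connectivity scale, and the failure below it occurs even with exact tangents. We then treat any number of curved, noisy manifolds of dimension $d$ whose tangent spaces differ by $\Delta$ where they meet. If the tangent bandwidth satisfies $e^{-\Delta^2/\sigma_T^2}=o(r)$, spectral clustering adds no error to the local branch assignment, down to $r\asymp(\log n/n)^{1/d}$. In every dimension, this bandwidth condition is necessary for consistency over all such configurations. An explicit tangent estimator gives a polynomial-time procedure with expected error $O(\nu+(\log n/n)^{2/d})$ at noise level $\nu$, and exact recovery for curves when $n\nu\to0$.

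## 1 INTRODUCTION

A tangent-aware affinity weakens the edges between crossing manifolds without deleting them. Whether the remaining edges matter depends on the graph radius $r$. A random walk needs about $r^{-2}$ steps to explore one manifold, and it spends about $r^{-1}$ of them beside a codimension-one intersection. A cross weight that is harmless at one radius can therefore join the manifolds at a smaller one.

Anonymous (2026) introduced ITC and proved that its misclassification fraction vanishes on two noiseless orthogonal segments of half-length $L$. That theorem fixes $\sigma_T=0.2$ and a radius with $5.3\cdot10^{-4}\le r/L<1/4$. It assumes accurate local fits and asymptotically optimal two-means. Smaller radii, shrinking radii, exact labels, curvature and noise are left open. We address these questions for the same graph, spatial scale and embedding.

We prove the following.

- **A sharp radius threshold in the original model.** Consistency holds exactly when $r\sqrt N\to\infty$. At every fixed $r<L/4$, every observation with an accurate tangent is eventually labeled correctly (Theorem 4.1).
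- **Exact rounding in general geometry.** On curved, noisy and unbalanced manifolds, any constant-factor $M$-means solution reproduces the local branch assignment (Theorem 4.2). A simple estimator meets the hypotheses, so no fitting accuracy has to be assumed (Corollary 4.4).
- **A matching obstruction.** The bandwidth condition of Theorem 4.2 cannot be weakened in order, at any angle or in any dimension (Theorem 4.5).

## 2 Related Work

**Tangent-based clustering.** Arias-Castro et al. (2017) proposed spectral clustering with a product of position and tangent Gaussians. Their guarantees concern connected-component variants on two surfaces, and they leave the spectral version open. At a codimension-one crossing, their theorem leaves a fraction of order at least $\nu+(\log n/n)^{1/d}$ uncertified. Chen et al. (2025) separate noisy intersecting components by a path metric and defer the effect of curvature. Aamari & Berenfeld (2024) estimate intersecting strata and their tangent spaces at optimal rates. Our estimator combines a flatness test with the residual rule of ITC. We claim no novelty for it, and use it only to make the spectral guarantee unconditional.

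**Laplacians on intersecting manifolds.** García Trillos et al. (2023) prove spectral convergence under a sparse outer connectivity condition, of which our bandwidth condition is a weighted analogue. Chen & Li (2026) improve the eigenpair rate for angle-constrained graphs to $n^{-1/(2.5d-1)}$, up to logarithms, for $d\ge2$. These results assume noiseless data and smooth densities, and they bound eigenvectors in mean-square norms. Bungert & Slepčev (2025) show that position-only graphs stay coupled across codimension-one intersections. Our results control every row of the embedding and include converses for the final labels. To our knowledge, neither threshold below was previously known for position–tangent spectral clustering.

**Eigenvector estimates.** Uniform estimates without intersections appear in Calder et al. (2022) and Armstrong & Venkatraman (2023). Li et al. (2025) prove central limit theorems for graph eigenvalues. We use the truncation method of Stampacchia (1965) and the nodal argument of Fiedler (1975). The quantile coupling, the symmetry sectors, and the comparisons that order those sectors come from Anonymous (2026). We reprove the comparisons in order to obtain the size of the gap.

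## 3 Problem Setup and Method

Let $\mathcal M_1,\dots,\mathcal M_M\subset\mathbb R^D$ be compact, connected, $d$-dimensional $C^2$ submanifolds, possibly with boundary. Write $P_k(p)$ for the tangent projector of $\mathcal M_k$ at $p$, and put $d_T^2(P,Q)=\frac12\|P-Q\|_F^2$. We assume that, for some $\Delta>0$ and $C_0<\infty$,

$$d_T(P_k(p),P_l(q))\ge\Delta-C_0\|p-q\|\qquad(p\in\mathcal M_k,\ q\in\mathcal M_l,\ k\ne l).\tag{1}$$

By compactness, such constants exist whenever the tangent spaces differ at every common point.

The observations are $x_i=q_i+\xi_i$, $1\le i\le n$. Each label $y_i\in\{1,\dots,M\}$ occurs at least $cn$ times. The $q_i$ are independent, with densities on $\mathcal M_{y_i}$ bounded above and below. The noise is arbitrary subject to $\|\xi_i\|\le\nu$. Positive constants $c,C$ depend only on the geometry and on these density and proportion bounds.

### 3.1 Graph and rounding

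Given rank-$d$ projectors $\widetilde P_i$, the ITC graph has $W_{ii}=0$ and

$$W_{ij}=\mathbf 1_{\{\|x_i-x_j\|\le r\}}\exp\Big(-\frac{\|x_i-x_j\|^2}{\widehat\sigma^2}-\frac{d_T^2(\widetilde P_i,\widetilde P_j)}{\sigma_T^2}\Big).$$

The A1 scale $\widehat\sigma$ is the median over $i$ of the median positive distance from $x_i$ to its neighbors within $r$.

Take the bottom $M$ eigenvectors of the symmetric normalized Laplacian and normalize their rows (Ng et al., 2001). Centers and labels $\widehat y$ are *$\alpha$-approximate* if their mean squared cost is at most $\alpha$ times the optimum $J^\star$. *Nearest-center labels* send each row to its closest returned center. The error $\mathrm{err}$ is the misclassified fraction, minimized over label permutations.

### 3.2 An explicit branch assignment

Fix a scale $h$ and a large constant $\kappa$. For each $j$, fit an affine $d$-plane by PCA to the observations within $h$ of $x_j$. Call $j$ an *anchor* if the root-mean-square residual is at most $\kappa h^2$. Among the anchors within $\kappa h$ of $x_i$, choose one whose plane is closest to $x_i$. Let $\widetilde P_i$ be the projector onto the directions of that plane.

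## 4 Recoverable Regimes and Their Limits

### 4.1 The radius threshold on the orthogonal cross

In this subsection $\mathcal M_k=[-L,L]e_k$ with $e_1\perp e_2$. There are $N$ uniform noiseless observations on each segment, and $\sigma_T=0.2$. The projectors may depend on the data. They are arbitrary on a set $B_N$, and they lie within $\varepsilon_N$ of the true projectors elsewhere, in Frobenius norm.

**Theorem 4.1** (Sharp radius threshold)**.** *Let $0<r_N<L/4$ with $Nr_N/\log N\to\infty$, and use $\alpha_N$-approximate two-means with $\alpha_N\to1$ in probability.*

*(a) Suppose that $r_N\sqrt N\to\infty$ and that, in probability,*

$$\varepsilon_N^2/r_N\to0,\qquad |B_N|/(Nr_N)\to0.\tag{2}$$

*Then $\mathrm{err}(\widehat y,y)\to0$ in probability.*

*(b) If $r_N\sqrt N\not\to\infty$ and the tangents are exact, then $\mathrm{err}(\widehat y,y)$ does not tend to zero in probability.*

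*(c) Let $r\in(0,L/4)$ be fixed, and let (2) and $\alpha_N\to1$ hold almost surely. Then, almost surely, $\mathrm{err}(\widehat y,y)\to0$ and the nearest-center labels are eventually correct at every $i\notin B_N$.*

The hypotheses of Theorem 4.3 in Anonymous (2026) imply $\varepsilon_N\to0$ and $|B_N|/N\to0$, by Corollary B.85 there. Parts (a) and (c) therefore contain that theorem.

The threshold comes from a near degeneracy. As $r\to0$, three Laplacian eigenvalues agree to leading order. The mode that separates the segments is lowest, but only by a relative margin of order $r$. Sampling moves the eigenvalue of each half-segment by a relative amount of order $N^{-1/2}$. Appendix A turns this comparison into a proof.

### 4.2 Exact rounding on curved and noisy manifolds

Call a representation *$(\varepsilon,w)$-admissible* if there are branch labels $z_i$ and points $p_i\in\mathcal M_{z_i}$ with

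$$\|x_i-p_i\|\le w,\qquad\|\widetilde P_i-P_{z_i}(p_i)\|_F\le\varepsilon.$$

The algorithm does not know $z$. Near an intersection, $z_i$ may differ from $y_i$.

**Theorem 4.2** (Exact rounding)**.** *Put $\beta=r^{-1}e^{-\Delta^2/\sigma_T^2}$. There are $c,C>0$ with the following property. Suppose*

$$C(\log n/n)^{1/d}\le r\le1,\qquad \nu\le w\le cr,\qquad\sigma_T^2\ge r+\varepsilon,\qquad\sqrt\alpha\,\beta\le c.$$

*With probability at least $1-n^{-2}$, for every $(\varepsilon,w)$-admissible representation and every $\alpha$-approximate solution, the nearest-center labels equal $z$ up to permutation. The returned labels satisfy $\mathrm{err}(\widehat y,z)\le C(\alpha-1)\beta^2$. Centers chosen by farthest-first traversal (Gonzalez, 1985) also give nearest-center labels equal to $z$.*

The proof shows that each of the bottom $M$ degree-rescaled eigenvectors oscillates by $O(\beta)$ on each class of $z$.

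### 4.3 Removing the representation hypothesis

**Proposition 4.3** (Admissibility)**.** *Suppose no manifold meets the boundary of another. Fix $\kappa$ sufficiently large, and let $C(\sqrt\nu+(\log n/n)^{1/d})\le h\le c$. With probability at least $1-n^{-2}$, the rule of Section 3.2 is defined at every observation and is $(C'h,C'h^2)$-admissible. The constants may depend on $\kappa$.*

**Corollary 4.4** (End-to-end recovery)**.** *In that setting, take the smallest allowed $h$, any $r\in[h,c]$, $\sigma_T^2=\sqrt r$, and farthest-first rounding. Then*

$$\mathbb E\,\mathrm{err}(\widehat y,y)\le C\big(\nu+(\log n/n)^{2/d}\big).$$

*If $d=1$ and $n\nu\to0$, all labels are correct with probability tending to one.*

On the orthogonal cross, this estimator also satisfies (2) in probability whenever $r_N\sqrt N\to\infty$.

### 4.4 Why the bandwidth must shrink

**Theorem 4.5** (Bandwidth obstruction)**.** *Fix $d\ge1$, $\theta\in(0,\pi/2]$ and $b>0$. There are two concentric flat $d$-discs in $\mathbb R^{d+1}$, meeting at angle $\theta$, and fixed class proportions for which the following holds. Sample uniformly without noise, and use exact tangents and $\alpha_n\to1$. If*

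$$r\to0,\qquad nr^d/\log n\to\infty,\qquad e^{-\sin^2\theta/\sigma_T^2}\ge br,$$

*then $\Pr\{\mathrm{err}(\widehat y,y)\ge c\}\to1$ for some $c>0$.*

These discs satisfy (1) with $\Delta=\sin\theta$. Consider such radii, noiseless data, exact tangents and $\sigma_T^2\ge r$. Theorems 4.2 and 4.5 show that the method is consistent on every configuration with a given separation $\Delta\le1$ if and only if

$$\Delta^2/\sigma_T^2-\log(1/r)\to+\infty.$$

No fixed bandwidth meets this condition. The success of $\sigma_T=0.2$ at shrinking radii in Theorem 4.1 relies on the symmetry of the cross.

## 5 Discussion and Conclusion

The position–tangent graph has two distinct limits. Over general configurations, the cross weight must be small compared with the radius. On the symmetric cross it may stay fixed, until sampling fluctuations take over at $r\asymp N^{-1/2}$.

Theorem 4.1 is asymptotic. Its constants involve $e^{25}$, so it does not locate the transition at practical sample sizes. It also keeps the assumption $\alpha_N\to1$ and does not cover $Nr=O(\log N)$. Corollary 4.4 concerns the estimator of Section 3.2 and does not certify the random-restart fitter of ITC. All results use exact eigenvectors, and we report no experiments.

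## REFERENCES

E. Aamari and C. Berenfeld. A theory of stratification learning. arXiv:2405.20066, 2024.

Anonymous. Intersection-aware tangent decomposition for manifold clustering. Submission to ICLR 2027, 2026.

E. Arias-Castro, G. Lerman, and T. Zhang. Spectral clustering based on local PCA. *JMLR*, 18(9):1–57, 2017.

S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. Preprint, 2023.

L. Bungert and D. Slepčev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458, 2025.

J. Calder, N. García Trillos, and M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.*, 54(1), 2022.

H. Chen and C. Li. Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892, 2026.

H. Chen, A. Little, and A. Narayan. Robust multi-manifold clustering via simplex paths. arXiv:2507.10710, 2025.

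M. Fiedler. A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory. *Czechoslovak Math. J.*, 25, 1975.

N. García Trillos, P. He, and C. Li. Large sample spectral analysis of graph-based multi-manifold clustering. *JMLR*, 24(143):1–71, 2023.

T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38, 1985.

C. Li, N. García Trillos, H. Li, and L. Suchan. Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv:2507.18803, 2025.

A. Ng, M. Jordan, and Y. Weiss. On spectral clustering: Analysis and an algorithm. *NeurIPS*, 14, 2001.

G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15(1), 1965.

## A Proofs for the Orthogonal Cross

### A.1 Notation and regularity

Set $L=1$ and $a=e^{-25}$. Let $\Omega$ be the cross, with arclength measure. Its four half-segments are called *arms*, and arms 1 and 2 form $\mathcal M_1$. Each arm is parametrized by the distance $s\in[0,1]$ from the origin.

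For $\sigma\in[0.49r,r]$, put

$$K(t)=e^{-t^2/\sigma^2}\mathbf 1_{\{|t|\le r\}},\qquad m_k=\int t^kK(t)\,dt.$$

Then $K\ge1/65$ on $[-r,r]$, $\int_0^rK\ge0.4r$, $m_0\asymp r$ and $m_2\asymp r^3$. Constants in this appendix are uniform in $r$ and $\sigma$.

For a symmetric kernel $W$ with degree $\mathsf d(x)=\int W(x,x')\,dx'$, define

$$\mathcal E(u)=\frac1{2r^3}\iint W(x,x')(u(x)-u(x'))^2,\qquad\mathcal D(u)=\frac1r\int\mathsf d\,u^2.$$

The same letters denote the associated bilinear forms. Eigenpairs solve

$$\int W(x,x')(u(x)-u(x'))\,dx'=r^2\lambda\,\mathsf d(x)u(x),\qquad\mathcal D(u)=\mathcal D(1).\tag{3}$$

If $u$ is the second, or Fiedler, eigenfunction, the normalized spectral rows are $(1,u)/\sqrt{1+u^2}$. The *population kernel* is $K(\|x-x'\|)$ within a segment and $aK(\|x-x'\|)$ between segments.

Let $\mu_N$ give mass $2/N$ to each observation, and let $\Gamma$ be $\mu_N$ minus arclength. A sequence of samples is *regular* if $|\Gamma(I)|=o(r)$ uniformly over intervals of length at most $8r$. Since $Nr/\log N\to\infty$, Bernstein's inequality gives regularity in probability.

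Regular samples eventually have $\widehat\sigma\in[0.49r,r]$. Indeed, at a point farther than $r$ from the tips, the ball of radius $0.49r$ carries at most a fraction $0.49$ of the arclength in the ball of radius $r$. Such points make up at least $3/4-o(1)$ of the sample.

We use the following Poincaré inequality. For intervals $I'\subset I$ of length at least $r$, with $v_{I'}$ the mean on $I'$,

$$\int_I(v-v_{I'})^2\le C|I|^2r^{-3}\iint_{I\times I}K(s-t)(v(s)-v(t))^2.\tag{4}$$

To obtain it, split $I$ into cells of length between $r/4$ and $r/2$, compare the means of adjacent cells, and apply Cauchy–Schwarz.

Call $u$ *tame* if $|u|\le C$ and $|u(x)-u(x')|\le Cr$ whenever $\|x-x'\|\le2r$.

**Lemma A.1** (Low eigenfunctions are tame)**.** *Equip $\Omega$ with arclength or with a regular $\mu_N$. Let $u$ solve (3) with $\lambda\le C$ and $r^2\lambda\le1/2$. Suppose that $0\le W\le\mathbf 1_{\{\|x-x'\|\le2r\}}$, that $\mathsf d\ge cr$, and that $W\ge c$ whenever $\|x-x'\|\le r/2$ and $u(x)\ne u(x')$. Then $u$ is tame.*

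*Proof.* Integrating (3) over $\{u>t\}$ gives

$$\iint_{u(x)>t\ge u(x')}W(x,x')(u(x)-u(x'))=r^2\lambda\int_{u>t}\mathsf d\,u\le Cr^3.$$

Let $I$ be a ball in $\Omega$ of radius $r/4$, and take $t=t_I$, a median of $u$ on $I$. The left side is at least $cr\int_I(u-t_I)_+$. The same argument applies to $-u$, so $\int_I|u-t_I|\le Cr^2$.

Two balls whose overlap has mass at least $cr$ therefore have medians within $Cr$. Chaining and the normalization bound all the medians by $C$. By (3), $(1-r^2\lambda)u(x)$ is a weighted average of $u$ within distance $2r$ of $x$. Hence $u(x)=t_I+O(r)$ for $x\in I$. □

Let $\mathcal E_0,\mathcal D_0$ be the forms of $K(s-t)$ on a single arm $[0,1]$.

**Lemma A.2** (Smooth approximation on an arm)**.** *Let $0\le\widetilde K\le\mathbf 1_{\{|s-t|\le2r\}}$ be symmetric on $[0,1]^2$, with forms $\widetilde{\mathcal E},\widetilde{\mathcal D}$. Put $\eta(s)=r^{-1}\int_0^1|\widetilde K(s,t)-K(s-t)|\,dt$. For tame $u$ and any $v$,*

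$$|(\widetilde{\mathcal E}-\mathcal E_0)(u,v)|\le C\|\eta\|_2\,\mathcal E_0(v)^{1/2},\qquad|(\widetilde{\mathcal D}-\mathcal D_0)(u,v)|\le C\|\eta\|_2\|v\|_2.\tag{5}$$

*Suppose also that $u$ satisfies the eigenvalue equation for $\widetilde K$ on $(2r,1]$, with $\lambda\le C$. Put $\omega^2=2r^2\lambda m_0/m_2$, and define $\chi$ by $\chi''=-\omega^2u$, $\chi'(1)=0$ and $\int_0^r(u-\chi)=0$. Then $\chi,\chi',\chi''$ are bounded, and*

$$\mathcal E_0(u-\chi)+\|u-\chi\|_2^2\le C(r+\|\eta\|_2^2).\tag{6}$$

*Proof.* Cover the supported pairs by squares $I\times I$, where the intervals have length $\asymp r$ and bounded overlap. Tameness bounds the first expression in (5) by $Cr^{-1}\sum_I\int_I\eta\,|v-v_I|$. Now apply Cauchy–Schwarz and (4). The second bound is immediate.

Take $v=u-\chi$. By (4), $\|v\|_2\le C\mathcal E_0(v)^{1/2}$ and $r^{-1}\int_0^{2r}|v|\le C\sqrt r\,\mathcal E_0(v)^{1/2}$. On $[0,2r]$, both sides of the eigenvalue equation are $O(r^2)$. Testing that equation against $v$ and using (5) gives

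$$\mathcal E_0(u,v)=\frac{\lambda m_0}r\int uv+O\big((\sqrt r+\|\eta\|_2)\,\mathcal E_0(v)^{1/2}\big).$$

Next consider $r^{-3}\int_0^1K(s-t)(\chi(s)-\chi(t))\,dt$. By Taylor expansion and tameness of $u$, it equals $\lambda m_0u(s)/r+O(r)$ on $[r,1-r]$. It is $O(1/r)$ on $[0,r]$. It is $O(1)$ on $[1-r,1]$, because $\chi'(1)=0$. Thus $\mathcal E_0(\chi,v)$ obeys the same displayed formula. Subtraction proves (6). □

### A.2 The population problem at every radius

**Proposition A.3** (Size of the gap)**.** *The population Fiedler function $\psi$ equals $f(\|x\|)$ on $\mathcal M_1$ and $-f(\|x\|)$ on $\mathcal M_2$, with $f\ge0$ continuous. Moreover, $r^2\lambda_2\le1.9\,m_2/m_0$ and $\lambda_3-\lambda_2\ge cr$.*

*Proof.* The random-walk operator is compact and preserves three orthogonal subspaces. The *contrast* sector consists of even functions that are opposite on the two segments. The *common* sector consists of even functions that agree on them. The *odd* sector consists of functions that are odd on each segment.

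Put $B(s,t)=K(\sqrt{s^2+t^2})$. On $[0,1]$, the contrast and odd sectors have kernels

$$K(s-t)+K(s+t)-2aB(s,t),\qquad O(s,t)=K(s-t)-K(s+t).$$

Both kernels are nonnegative. Their lowest eigenvalues $\lambda_{\rm con},\lambda_{\rm odd}$ therefore have nonnegative eigenfunctions $f,\phi$, which are continuous by (3).

*Even sectors.* Test the contrast sector with $\pm\|x\|$. Per segment, the unscaled energy is at most $m_2+\pi ar^4$. The unscaled mass is at least $2(m_0/3-\int_0^rtK)\ge\frac{13}{24}m_0$. Hence $r^2\lambda_{\rm con}\le1.9\,m_2/m_0$.

Now extend an even function on $[-1,1]$ with period two. This at most doubles its within-segment energy, since reflection at a tip shortens distances. The periodic form has Fourier multipliers $\int K(t)(1-\cos k\pi t)\,dt$. The kernel $K$ is a mixture of indicators of $[-\rho,\rho]$ with $\rho\le1/4$, so the smallest nonzero multiplier occurs at $k=1$. It is at least

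$$\tfrac{\pi^2}2(1-\pi^2r^2/12)\,m_2>4.68\,m_2.$$

Also $\mathsf d\le(1+a)m_0$. By min–max, each even sector has at most one eigenvalue with $r^2\lambda<2.3\,m_2/m_0$. These eigenvalues are $0$ and $\lambda_{\rm con}$.

*Odd sector.* We may assume $r^2\lambda_{\rm odd}\le2.3\,m_2/m_0$, since otherwise the gap is already at least $c$. Then $\phi$ is tame, so $\int_0^1\mathsf d\,\phi\ge cr$. By (4), $\lambda_{\rm odd}\ge c$.

Put $I_0=\int_0^{r/2}\phi$ and $I_1=\int_{r/2}^r\phi$. The eigenvalue equation reads

$$(1-r^2\lambda_{\rm odd})\,\mathsf d(s)\phi(s)=\int_0^1O(s,t)\phi(t)\,dt.$$

On $[r/4,r/2]\times[r/2,r]$ we have $O\ge e^{-(0.75/0.49)^2}(1-e^{-1/2})>1/30$. Integration over $s\in[r/4,r/2]$, with $\mathsf d\le3r$, gives $I_1\le360I_0$.

The function $\mathsf d(t)-\int_0^1O(s,t)\,ds$ is at most $3r$ and vanishes for $t>r$. Integration over all of $[0,1]$ therefore gives $r^2\lambda_{\rm odd}\int\mathsf d\,\phi\le3r(I_0+I_1)$. Hence $I_0\ge cr^2$.

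Finally, use $\phi$ as a contrast test function:

$$r^2(\lambda_{\rm odd}-\lambda_{\rm con})\int_0^1\mathsf d\,\phi^2\ge2\iint\big(K(s+t)-aB(s,t)\big)\phi(s)\phi(t)\ge2\Big(\frac1{65}-361^2a\Big)I_0^2\ge cr^4.$$

This proves the gap. □

**Proposition A.4** (The profile is almost concave)**.** *There is a concave $f^*$ on $[0,1]$ with $f\le f^*\le(1+10^{-5})f$. Also $\min f\ge cr$ and $0.98\le\int_0^1f^2\le1.02$.*

*Proof.* Extend $f$ evenly and let $b=\max_{[0,r]}f$. On $[-1,1]$,

$$\int K(s-t)(f(s)-f(t))\,dt=q_+(s)-q_-(s),$$

where $q_+=r^2\lambda_2\mathsf df$ and $q_-(s)=a\int B(s,t)(f(s)+f(t))\,dt$. We have $0\le q_-\le4abr\,\mathbf 1_{\{|s|\le r\}}$, so $\int q_+=\int q_-\le8abr^2$. Equation (3) gives $\mathsf df\le2\int f\le5r^{-1}\int\mathsf df$. Thus $0\le q_+\le40abr$.

We repeat the level-set argument of Lemma A.1 with explicit constants. For an interval $I$ of length $r$ with median $t_I$, it gives

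$$\int_I|f-t_I|\le2\cdot\frac{130}r\cdot8abr^2=2080\,abr.$$

Intervals that overlap in half their length have medians within $8320\,ab$. The $r$-neighborhood of $s\in I$ is covered by $I$ and two translates by at most $r$. The integral of $|f-t_I|$ over this neighborhood is therefore at most $39520\,abr$. Since $\int_{-1}^1K(s-t)\,dt\ge0.4r$, the equation yields $|f(s)-t_I|\le10^5ab$. Consequently

$$|f(s)-f(t)|\le\epsilon:=3\cdot10^{-6}\,b\qquad(|s-t|\le r).\tag{7}$$

For $s>r$, the value $f(s)$ is at least the weighted average of its neighbors. The minimum is therefore attained in $[0,r]$. This gives $b-\epsilon\le f\le b+\epsilon\lceil1/r\rceil$, and the normalization implies $\min f\ge cr$.

Let $\ell$ be the chord of $f$ over $[s_1,s_2]\subset[0,1]$. By (7), $f-\ell\ge-3\epsilon$ at points of this interval within $r$ of an endpoint. At every other point of the interval, $f-\ell$ is at least its symmetric local average. The minimum principle gives $f\ge\ell-3\epsilon$ throughout. The concave envelope thus satisfies $f^*\le f+3\epsilon\le(1+10^{-5})f$.

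The normalization is $\int_0^1\mathsf df^2=\int_0^1\mathsf d$. If $r\ge10^{-3}$, then $\max f/\min f\le1.004$. If $r<10^{-3}$, then $\int_0^1|\mathsf d/m_0-1|\le r$, and concavity gives $\max f^2\le3.01\int_0^1f^2$. The bounds on $\int f^2$ follow in both cases. □

**Proposition A.5** (Global two-means margin)**.** *Give $\Omega$ the uniform probability measure, and let $V=(1,\psi)/\sqrt{1+\psi^2}$. Let $J(g)$ be the two-means cost of a partition $g$ with optimal centers. Then $J(g)-J(y)\ge c\,\mathrm{err}(g,y)^2$.*

*Proof.* Encode $g$ and $y$ by signs. Write $V=(X,yY)$, with $X=(1+f^2)^{-1/2}$ and $Y=fX$. Bars denote means.

The increasing rearrangement of $f^*$ is concave and nonnegative. It crosses the linear function $Fs$ of equal $L^2$ norm once, from above. Since $z\mapsto\sqrt{z/(1+z)}$ is concave and $F^2\ge2.94$,

$$\bar Y\ge\frac{\sqrt{1+F^2}-1}{(1+10^{-5})F}\ge0.57.$$

Concavity also gives $f\le1.75$, so $X\ge0.496$ and $Y\le0.87$. By Jensen's inequality, $2.02^{-1/2}\le\bar X\le(1-0.57^2)^{1/2}$. Therefore $|X-\bar X|\le0.33$ and $(X-\bar X)^2\le0.34\bar Y^2$.

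We have $J(g)-J(y)=\bar Y^2-G$, where $G=\|\mathrm{Cov}(g,V)\|^2/\mathrm{Var}(g)$, with $G=0$ for constant $g$. Let $e_k$ be the probability of $\{g\ne y\}\cap\mathcal M_k$, and put $\tau=\mathbb E[Y\mathbf 1_{g\ne y}]/\bar Y$. Replacing $g$ by $-g$ if needed, assume $\tau\le1/2$.

A nonnegative concave function $\varphi$ on $[0,1]$ satisfies $\int_S\varphi\ge|S|^2\int_0^1\varphi$, again by rearrangement. Applied to $f^*/\sqrt{1+f^{*2}}$, this gives $\tau\ge1.99(e_1^2+e_2^2)$. Furthermore,

$$\mathrm{Var}(g)=1-4(e_1-e_2)^2,\quad\mathrm{Cov}(g,yY)=(1-2\tau)\bar Y,\quad\mathrm{Cov}(g,X)^2\le1.36\bar Y^2(e_1+e_2)^2.$$

If $\tau\le0.3$, these relations give

$$\mathrm{Var}(g)(\bar Y^2-G)\ge4\bar Y^2\big[\tau(1-\tau)-1.34(e_1^2+e_2^2)\big]\ge0.1\bar Y^2\tau,$$

which proves the claim.

Now let $\tau>0.3$, and let $p$ be the mass of the smaller cluster. If $p\ge1/4$, then $G\le\frac43(0.4\bar Y)^2+\mathrm{Var}(X)<0.6\bar Y^2$. If $p<1/4$, then

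$$G\le\frac p{1-p}\sup\|V-\mathbb EV\|^2\le\frac{0.33^2+0.87^2}3<0.29.$$

Since $\bar Y^2>0.32$, both cases have a fixed positive margin. □

### A.3 Recovery above the threshold

*Proof of Theorem 4.1(a).* We compare the sample with the population problem at $\sigma=\widehat\sigma$. The comparison must be accurate to $o(r)$, because the gap has order $r$.

**Step 1: sampling bounds.** Split each segment into $N$ equal cells, and let $T$ send the $j$th cell to the $j$th order statistic. On each segment define

$$Z=\sup_I|\Gamma(I)|,\qquad\eta_0(s)=\frac1r\sup_{I\subset[Ts-4r,\,Ts+4r]}|\Gamma(I)|,\qquad H_\rho(t)=\int_{x\le t}\Gamma([x-\rho,x+\rho])\,d\mu_N(x),$$

where $I$ ranges over intervals and $\rho\le r$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $Z=O_P(N^{-1/2})$. Applied within a window, conditionally on its center and count, it also gives $\mathbb E\|\eta_0\|_2^2\le C/(Nr)$.

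The variable $H_\rho(t)$ is a $V$-statistic. Its kernel has mean zero, conditional means $O(r)$ and second moment $O(r)$, and its diagonal contributes $O(1/N)$. Thus $\mathbb E|H_\rho(t)|\le C(r/\sqrt N+1/N)$.

Let $\pi_r$ be a unit atom at $r$ plus the uniform probability measure on $[0,r]$. Since $r\sqrt N\to\infty$, we have in probability

$$Z=o(r),\qquad\|\eta_0\|_2^2=o(r),\qquad\int\big(|H_\rho(0)|+|H_\rho(1)|+\|H_\rho\|_1\big)\,d\pi_r(\rho)=o(r^2).\tag{8}$$

By the subsequence criterion, we may argue deterministically from (2), (8) and $\alpha_N\to1$. Counting order statistics gives $|Ts-s|\le Z$, and

$$|Ts-Tt-(s-t)|\le r\eta_0(s)\qquad(|s-t|\le2r).\tag{9}$$

**Step 2: cancellation against Lipschitz weights.** We claim that, for $\vartheta$ with bounded Lipschitz norm and $k\in\{0,2\}$,

$$\iint_{[0,1]^2}\vartheta(s)(s-t)^k\,[K(Ts-Tt)-K(s-t)]\,ds\,dt=o(r^{k+2}).\tag{10}$$

The kernel $K$ is a mixture of indicators of $[-\rho,\rho]$, with mixing measure at most $C\pi_r$ for every allowed $\sigma$. Fix $\rho$. By (9), values $s\notin[2r,1-2r]$ contribute $O(r^{k+1}Z)$.

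For the other values of $s$, the set $\{t:|Tt-Ts|\le\rho\}$ is an interval with endpoints $s-\rho_-$ and $s+\rho_+$, where

$$|\rho_\pm-\rho|\le r\eta_0(s),\qquad\rho_++\rho_--2\rho=\Gamma([Ts-\rho,Ts+\rho]).$$

The integral in $t$ therefore equals $\rho^k\,\Gamma([Ts-\rho,Ts+\rho])+O(r^{k+1}\eta_0(s)^2)$.

Extend $\vartheta$ by zero outside $[0,1]$. Replacing $\vartheta(s)$ by $\vartheta(Ts)$ costs $O(r^kZ^2)$ and turns the leading term into $\rho^k\int_0^1\vartheta\,dH_\rho$. Integration by parts and (8) prove (10).

**Step 3: comparison of the forms.** Let $W_N$ be the step kernel on $\Omega$ that equals $W_{ij}$ on the cells of observations $i$ and $j$. Denote its forms by $\mathcal E_N,\mathcal D_N$. On step functions, its eigenproblem is that of the graph. On their orthogonal complement, $r^2\lambda=1$.

Let $W^\circ$ equal $K(Ts-Tt)$ within each arm, and the population kernel between different arms. Then

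$$\iint|W_N-W^\circ|\le C\Big(\frac1N+\frac{r|B_N|}N+r\varepsilon_N^2+r^2\varepsilon_N+rZ\Big)=o(r^2).\tag{11}$$

The five terms account for diagonal cells, cells in $B_N$, tangent errors within segments, tangent errors between segments, and displacement between arms. On tame functions, replacing $W_N$ by $W^\circ$ thus changes both forms by $o(r)$. By (8), (9) and (11), the bounded row errors $\eta$ of both kernels satisfy $\|\eta\|_2^2=o(r)$ on every arm.

Let $u$ be a tame eigenfunction, with bounded eigenvalue, of $W_N$ or of the population kernel. Take $\chi$ from Lemma A.2 on each arm. Apply (5) to the pair $u+\chi$, $u-\chi$. By (6), replacing $u$ by $\chi$ changes the difference between the $W^\circ$ and population forms by $o(r)$.

For $\chi$ itself, use $(\chi(s)-\chi(t))^2=\chi'(s)^2(s-t)^2+O(r^3)$. The remainder contributes $O(r\|\eta\|_1)=o(r)$. Equation (10), with $\vartheta=\chi'^2$ and with $\vartheta=\chi^2$, now gives

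$$\mathcal E_N(u)=\mathcal E(u)+o(r),\qquad\mathcal D_N(u)=\mathcal D(u)+o(r).\tag{12}$$

Also $(\mathcal D_N-\mathcal D)(v,1)=o(\sqrt r)$ for bounded $v$. Recentering an eigenfunction in the other form therefore changes its mass by $o(r)$.

**Step 4: eigenfunctions and labels.** Testing with $\psi$ shows that the graph Fiedler value satisfies $\widehat\lambda\le\lambda_2+o(r)$. Every tangent factor is at least $a$, so the graph Fiedler function $u$ is tame by Lemma A.1.

By (12), the centered population Rayleigh quotient of $u$ is at most $\lambda_2+o(r)$. Proposition A.3 then gives $\|u-\psi\|_2\to0$, after a choice of sign. The sample and population rows are consequently $o(1)$ apart in $L^2$, and their two-means costs differ by $o(1)$ uniformly over partitions. Since $\alpha_N\to1$, we obtain $J(\widehat y)\le J(y)+o(1)$. Proposition A.5 finishes the proof. □

*Proof of Theorem 4.1(c).* We have $\eta_0\le Z/r$ and $|H_\rho|\le2Z$. At fixed $r$, the Glivenko–Cantelli theorem gives (8) almost surely, so the preceding proof applies.

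For $x$ in cells outside $B_N$, the rows $W_N(x,\cdot)$ approach the population rows uniformly in $L^1$. Also $\widehat\lambda-\lambda_2\to0$. Equation (3) then upgrades $\|u-\psi\|_2\to0$ to uniform convergence on those cells.

The returned centers approach $(\bar X,\pm\bar Y)$, because the labels are consistent and $\alpha_N\to1$. Since $\min f\ge cr$, every row outside $B_N$ is eventually closer to its own center. □

### A.4 Failure at and below the threshold

**Lemma A.6** (Concentration of A1)**.** *If $r\to0$ and $Nr/\log N\to\infty$, then $\widehat\sigma/r=1/2+O_P(N^{-1/2})$.*

*Proof.* Discard the $O_P(r)$ fraction of observations within $r$ of the origin or a tip. Condition on a remaining observation and on its neighbor count $k_i$. Its neighbor distances, divided by $r$, are independent and uniform on $[0,1]$. Their median $S_i$ is symmetric about $1/2$. By Stirling's formula, for large $k_i$ its density is at least $c\sqrt{k_i}$ within $k_i^{-1/2}$ of $1/2$.

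Fix $t>0$, and let $\pi_i$ be the conditional probability of $\{S_i\le1/2+tN^{-1/2}\}$. Regularity gives $k_i\asymp Nr$, and so $\pi_i\ge1/2+ct\sqrt r$.

The indicators minus $\pi_i$ are conditionally independent and centered for two observations with disjoint neighborhoods. Their average thus has second moment $O(r)$, uniformly in $t$. For large $N$, more than half of all local medians lie below $1/2+tN^{-1/2}$ with probability at least $1-C/t^2-o(1)$. The lower tail is symmetric. □

*Proof of Theorem 4.1(b).* Pass to a subsequence with $r\le C_1N^{-1/2}$, and suppose that the error tends to zero in probability. The cost of the true partition is then $J^\star+o_P(1)$. Call a sequence of samples *successful* if it is regular and this excess cost tends to zero. We use the forms of the graph with respect to $\mu_N$.

**Step 1: the Fiedler function of a successful sample.** Map equal cells of $[0,1]$ to the order statistics on one arm. By regularity, the resulting kernel has $\|\eta\|_\infty\to0$. The test function $\pm\|x\|$ gives $\omega^2=2r^2\widehat\lambda m_0/m_2\le4$ for large $N$.

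By Lemma A.1, the Fiedler function $u$ is tame. Along subsequences it converges uniformly to a continuous, nonzero, mean-zero function on $\Omega$. By Lemma A.2, this limit is $A_k\cos(\omega(1-s))$ on arm $k$. The zero mean gives $\sum A_k=0$. Continuity at the origin then forces $\cos\omega=0$. Thus $\omega=\pi/2$, and the limit is $A_k\sin(\pi s/2)$.

The true partition is optimal for the limiting rows. Its classes therefore lie on opposite sides of the bisector of two distinct centroids. The point $(1,0)$ is in the support of both classes, so it lies on the bisector. An optimal partition has no atom there, because moving part of the atom and recomputing the centroids would lower the cost. Hence every $A_k\ne0$, and compactness gives $|A_k|\ge c$.

Arms of different classes cannot share a sign, since their rows would share an arc of the circle. The sign pattern is therefore $\pm(+,+,-,-)$.

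We claim that $u=O(r)$ within $2r$ of the origin. By tameness, it suffices to exclude $u>0$ throughout that neighborhood. In that case, the negative parts of $u$ on the two negative arms have nonadjacent supports. Testing (3) shows that each has Rayleigh quotient at most $\widehat\lambda$. A nonzero mean-zero combination of them is then a Fiedler function. It vanishes near the origin and has one sign on each arm, so (3) propagates its zeros along every arm. This is a contradiction.

**Step 2: each arm determines the eigenvalue.** Let $R_k(v)$ be the ratio of the energy and mass formed from edges within arm $k$. For tame functions that are $O(r)$ near the origin, edges between arms contribute $O(r)$ to either form. Testing (3) against the restriction of $u$ gives

$$R_k(u)=\widehat\lambda+O(r).\tag{13}$$

Let $v$ be any tame function on arm $k$ that is $O(r)$ near the origin and has mass at least $c$. Subtract a bounded multiple of the restriction of $u$ to another arm, so that the result has mean zero. The variational principle and (13) give

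$$R_k(v)\ge\widehat\lambda-Cr.\tag{14}$$

**Step 3: a contiguous modification.** Fix a small $\varrho>0$ and a large $\Lambda$. Independently with probability $\Lambda/\sqrt N$, replace each observation on arm 2 by a uniform point in the part $[1-\varrho,1]$ of arm 1. Primes refer to the modified sample. Arm 3 is unchanged, and arm 1 gains $m=(1+o_P(1))\Lambda\sqrt N/2$ points.

The sampling density changes by $O(N^{-1/2})$ uniformly, so the likelihood ratio of the whole sample has bounded second moment. Hence the modified sample is also successful in probability. By Lemma A.6, $|\widehat\sigma'-\widehat\sigma|/r=O_P(N^{-1/2})$.

Extend $u$ to each new point by averaging it over the old points within $r$. The extension is tame. Its approximant on arm 1 satisfies $|\chi'|\le C\varrho$ on $[1-2\varrho,1]$, and $\mathcal E_0(u-\chi)=o(1)$. The energy of $u$ in that region is therefore at most $C\varrho^3+o(1)$.

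Bound each new weight by one. Given the original sample and $m$, the expected added energy is at most

$$C(\varrho^2+o(1))\frac mN+\frac{Cm^2}{\varrho N^2}.$$

The first term covers edges from new to old points, and the second covers edges between new points. The added mass is at least $cm/N$, because $|A_1|\ge c$.

By Markov's inequality, the following events hold together with probability bounded away from zero. Both samples are successful, $|\widehat\sigma'-\widehat\sigma|=O(rN^{-1/2})$, $m\asymp\Lambda\sqrt N$, and the added energy is at most $C\varrho^2m/N$. Fix a sequence of such pairs. Since $R_1(u)\ge c$, a sufficiently small absolute $\varrho$ ensures that adding the points lowers $R_1(u)$ by at least $c\Lambda N^{-1/2}$.

**Step 4: the change of scale cancels.** Let $v$ be $u$ on the original arm 1, or $u'$ on arm 3, and let $\chi$ be its approximant. Let $\mathsf k$ be either $K$ or $r\,\partial_\sigma K$. Both kernels have bounded variation and are at most $CK$. By regularity and (6), the energy and mass of $v$ for the kernel $\mathsf k$ are, uniformly in $\sigma$,

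$$\frac{\int t^2\mathsf k}{2r^3}\int\chi'^2+o(1)\qquad\text{and}\qquad\frac{\int\mathsf k}r\int\chi^2+o(1).$$

Consequently $\partial_\sigma\log R_k(v)=\partial_\sigma\log(m_2/m_0)+o(1/r)$. Passing from $\widehat\sigma$ to $\widehat\sigma'$ thus multiplies either quotient by $\Theta+o(N^{-1/2})$, with the same factor $\Theta\to1$.

Apply (14) to the extension of $u$ on the modified arm 1, and to $u'$ on the original arm 3. Together with (13), this gives

$$\widehat\lambda'\le\Theta\widehat\lambda-c\Lambda N^{-1/2}+Cr+o(N^{-1/2}),\qquad\Theta\widehat\lambda\le\widehat\lambda'+Cr+o(N^{-1/2}).$$

Here $c$ and $C$ do not depend on $\Lambda$. Adding the inequalities yields $c\Lambda\le2CC_1$, which fails for large $\Lambda$. □

## B Proofs for General Manifolds

### B.1 Geometry and sampling

For $k\ne l$ and $s,t>0$,

$$\mathrm{vol}\{q\in\mathcal M_k\cap B(x,s):\mathrm{dist}(q,\mathcal M_l)\le t\}\le Cts^{d-1}.\tag{15}$$

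To see this, fix a common point. Because the tangent spaces differ there, some $C^1$ function vanishes on $\mathcal M_l$ nearby and has nonzero derivative along $\mathcal M_k$. It serves as a local coordinate on $\mathcal M_k$ and is $O(t)$ on the set in (15). Compactness completes the argument.

Cover each manifold by the relative interiors of finitely many bi-Lipschitz images of $[0,1]^d$. Subdivide these charts dyadically down to *cells* of side $\asymp r$. Choose the cells small enough that points in equal or adjacent cells are within $r/2$ of each other.

Take $c_*>0$ small. By (15), Chernoff's inequality and a union bound, the following statements hold with probability at least $1-n^{-2}$.

- Each cell of $\mathcal M_k$ contains at least $cnr^d$ points $q_i$ of label $k$ that are farther than $2c_*r$ from the other manifolds.
- Each ball of radius $s\ge c_*r$ contains at most $Cns^d$ points $q_i$. At most $Cnrs^{d-1}$ of them lie within $2r$ of a manifold other than their own.

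The constants $c,C$ here do not depend on $c_*$, once the constant in the lower bound on $r$ is large enough. For $\nu\le w\le c_*r$, most neighbors of each observation are therefore at distance at least $c_*r$. Hence $\widehat\sigma\ge c_*r$.

Fix an admissible representation. When $z_i=y_i$ we may take $p_i=q_i$, at the cost of $O(w)$ in $\varepsilon$. When $z_i\ne y_i$, the point $q_i$ is within $2w$ of another manifold.

Let $I_k=\{i:z_i=k\}$, and let $\mathcal T$ be the set of observations with a neighbor in another class of $z$. Give observation $i$ the weight

$$\mathfrak m_i=\frac1n+\frac{\mathbf 1_{\{i\in\mathcal T\}}}{nr}.$$

Locate $i\in I_k$ at $p_i$. For every cell $R$, and every dyadic cube $Q$ of side $s$ made of cells,

$$|I_k\cap R|\asymp nr^d,\qquad\mathfrak m(I_k\cap Q)\le Cs^{d-1}.\tag{16}$$

Neighbors in one class have $d_T^2\le C(r+\varepsilon)$. By (1), neighbors in different classes have $d_T^2\ge\Delta^2-C(r+\varepsilon)$. Since $\sigma_T^2\ge r+\varepsilon$, supported weights are at least $c$ within classes and at most $C\beta r$ between classes. All degrees are $\asymp nr^d$.

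### B.2 A trace inequality and a uniform estimate

For $v$ on $I_k$, put

$$\mathcal E_k(v)=\frac1{n^2r^{d+2}}\sum_{i,j\in I_k,\ \|x_i-x_j\|\le r}(v_i-v_j)^2,\qquad p=2+1/d.$$

**Lemma B.1** (Discrete trace inequality)**.** *Under (16), every $v$ decomposes as $v=t+g_1+g_2$, with $t$ constant and*

$$\|g_1\|_{L^p(\mathfrak m)}^2+r^{-1}\|g_2\|_{L^2(\mathfrak m)}^2\le C\mathcal E_k(v).$$

*Proof.* Work first in one chart. Let $v_R$ be the average of $v$ on the cell $R$, and put $g_2=v-v_R$ there. Each cell is a clique and $\mathfrak m_i\le2/(nr)$, which gives the bound on $g_2$.

For a dyadic cube $Q$ of side $s$, let $v_Q$ be the mean of its cell averages. Let $\mathcal E_Q$ be the part of $\mathcal E_k(v)$ from pairs in $Q$. Adjacent cells are completely joined, so their squared differences $(v_R-v_{R'})^2$ within $Q$ sum to at most $Cr^{2-d}\mathcal E_Q$. The Poincaré inequality on a grid then gives, for each child $Q'$ of $Q$,

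$$(v_{Q'}-v_Q)^2\le Cs^{2-d}\mathcal E_Q.$$

By (16), the increments at this level have $L^p(\mathfrak m)$ norm at most

$$C\Big(\sum_Qs^{d-1}(s^{2-d}\mathcal E_Q)^{p/2}\Big)^{1/p}\le Cs^{(d-1)/p+1-d/2}\,\mathcal E_k(v)^{1/2}.$$

The exponent is positive. Summing over levels bounds $g_1=v_R-t$, where $t$ is the top-level mean.

Overlapping charts share at least $cn$ points, so their constants $t$ differ by at most $C\mathcal E_k(v)^{1/2}$. Assign each point to one chart. By connectedness, these differences can be absorbed into $g_1$. □

**Lemma B.2** (Oscillation bound)**.** *If $\big|\sum_{j\in I_k}W_{ij}(u_i-u_j)\big|\le Gn^2r^{d+2}\mathfrak m_i$ for all $i\in I_k$, then $\max_{I_k}u-\min_{I_k}u\le CG$.*

*Proof.* Let $t_0$ be an $\mathfrak m$-median of $u$ on $I_k$. For $t\ge t_0$, put $v=(u-t)_+$, $F(t)=\int_{I_k}v\,d\mathfrak m$ and $A(t)=\mathfrak m\{i\in I_k:u_i>t\}$. Testing the hypothesis against $v$ gives $\mathcal E_k(v)\le CGF(t)$.

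The function $v$ vanishes on half of the mass, so its constant in Lemma B.1 is $O(\mathcal E_k(v)^{1/2})$. With $\gamma=1-2/p$, Hölder's inequality gives $F^2\le CA(A^\gamma+r)\mathcal E_k(v)$. Therefore

$$F(t)\le CG\,A(t)\big(A(t)^\gamma+r\big).$$

If $A(t)\le\delta$, Markov's inequality gives $A(t')\le\delta/2$ at $t'=t+2CG(\delta^\gamma+r)$. After $O(\log(2/r))$ such steps we reach a level $t$ with $A(t)\le r^d$. Since $r\log(2/r)$ is bounded, $t\le t_0+CG$.

At this level $F(t)\le CGr^d$. The hypothesis at a single vertex gives

$$cnr^d(u_i-t)_+\le nF(t)+2Gnr^{d+1}.$$

Thus $u_i\le t_0+CG$. Apply the same argument to $-u$. □

### B.3 Exact rounding

*Proof of Theorem 4.2.* Let $d_i$ be the degrees, and put $\pi_i=d_i/\sum_jd_j$. Since $|\mathcal T|\le Cnr$, testing with class indicators shows that the bottom $M$ Laplacian eigenvalues are at most $C\beta r^2$.

Let $u$ be a corresponding degree-rescaled eigenvector with $\sum\pi_iu_i^2=1$. Move the cross-class terms of its eigenvalue equation to the right side. The hypothesis of Lemma B.2 then holds on every class, with $G=C\beta\|u\|_\infty$.

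Each class has $\pi$-mass at least $c$, so it contains a point where $|u_i|\le C$. Hence $\|u\|_\infty\le C+C\beta\|u\|_\infty$. For small $\beta$, it follows that $u$ is bounded and oscillates by at most $C\beta$ on each class.

The rows of the $M$ eigenvectors on $I_k$ therefore lie within $C\beta$ of their $\pi$-mean $b_k$. Orthonormality gives $\sum_k\pi(I_k)b_kb_k^\top=I+O(\beta^2)$. The square matrix with rows $\pi(I_k)^{1/2}b_k$ is thus nearly orthogonal. After row normalization, the classes lie within $C\beta$ of $M$ unit vectors at mutual distance at least one.

Farthest-first traversal consequently selects one row from each class and recovers $z$. Also $J^\star\le C\beta^2$.

If one of the unit vectors had no returned center within $1/10$, the cost would be at least a positive constant. This is impossible when $\sqrt\alpha\,\beta$ is small. Each row is thus within $1/5$ of the center of its class, and at least $4/5$ from every other center. The nearest-center labels equal $z$.

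Any other label adds at least $1/(2n)$ to the cost. Therefore $\mathrm{err}(\widehat y,z)\le2(\alpha-1)J^\star$. □

### B.4 The explicit estimator

*Proof of Proposition 4.3.* By (15), for large $\kappa$, half of the volume of $\mathcal M_{y_i}\cap B(q_i,\kappa h/2)$ is farther than $2h$ from the other manifolds. Also, $\mathcal M_{y_j}\cap B(q_j,h/2)$ contains $d+1$ balls of radius $ch$ with the following property. Any choice of one point from each ball projects onto the tangent plane at $q_j$ as a simplex with all heights at least $ch$.

Apply Chernoff's inequality conditionally on each center. With probability at least $1-n^{-2}$, every one of these sets contains at least $cnh^d$ clean points of its own label, and every fitting neighborhood contains at most $Cnh^d$ observations.

If $q_j$ is farther than $2h$ from the other manifolds, its whole neighborhood lies within $Ch^2$ of its tangent plane. Here we use $\nu\le h^2$. For large $\kappa$, such a $j$ is an anchor. Every observation therefore has an anchor of its own label within $\kappa h$.

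Now let $j$ be any anchor. Each of its $d+1$ balls contains an observation with residual $O(h^2)$. These observations are also within $O(h^2)$ of the affine tangent plane at $q_j$. By the simplex property, the fitted and tangent planes make an angle $O(h)$, and they are $O(h^2)$ apart on $B(q_j,2\kappa h)$.

The anchor $j$ chosen by $i$ has residual $O(h^2)$ at $x_i$, because an anchor of label $y_i$ competes. Set $z_i=y_j$. If $y_j=y_i$, take $p_i=q_i$. Otherwise $q_j$ is within $O(h)$ of another manifold, and so it is bounded away from $\partial\mathcal M_{y_j}$. Near $q_j$, the manifold $\mathcal M_{y_j}$ is then a graph over its tangent plane, and it contains a point $p_i$ within $O(h^2)$ of $x_i$. In both cases the projector error is $O(h)$. □

*Proof of Corollary 4.4.* For small $r$, the stated choices satisfy the hypotheses of Theorem 4.2 with $\varepsilon=O(h)$ and $w=O(h^2)$. Thus $\widehat y=z$ outside an event of probability $2n^{-2}$. By (15), the expected fraction of the $q_i$ within $2w$ of another manifold is $O(h^2)$. This proves the error bound. The probability of making any error is at most $n\,\mathbb E\,\mathrm{err}$, which gives the last statement. □

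### B.5 The bandwidth obstruction

*Proof of Theorem 4.5.* Let $\mathcal M_1$ have radius one. Let $\mathcal M_2$ have a small radius $\ell$ and carry $\lfloor\ell^dn\rfloor$ observations. All constants below are independent of $\ell$, and all statements hold with probability tending to one. The estimates of Section B.1 give degrees $\asymp nr^d$ and supported cross weights at least $cr$.

Let $u$ be the degree-rescaled Fiedler vector, with $\pi$-mean zero and $\pi$-variance one. A coordinate test function bounds its eigenvalue by $Cr^2$. Hence

$$\mathcal E_1(u)+\mathcal E_2(u)\le C,\qquad\sum_{\text{cross edges}}(u_i-u_j)^2\le Cn^2r^{d+1}.$$

Lemma B.1 on the large disc gives $(nr)^{-1}\sum_{I_1\cap\mathcal T}u_i^2\le C$.

Let $S$ consist of the observations in $I_2$ within $r/2$ of $\mathcal M_1$. Then $|S|\ge cnr\ell^{d-1}$, and each member of $S$ has at least $cnr^d$ neighbors in $I_1$. Averaging $u_j^2\le2u_i^2+2(u_i-u_j)^2$ over those neighbors gives $(nr)^{-1}\sum_Su_j^2\le C$.

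Rescale $\mathcal M_2$ to unit radius and apply Lemma B.1, with $n\ell^d$ and $r/\ell$ in place of $n$ and $r$. For some constant $t$,

$$\frac1n\sum_{I_2}(u_j-t)^2+\frac\ell{nr}\sum_S(u_j-t)^2\le C\ell^2\mathcal E_2(u).$$

It follows that $\ell^dt^2\le C\ell$, and then that $n^{-1}\sum_{I_2}u_j^2\le C\ell$. For small $\ell$, at least half of the variance of $u$ lies on $I_1$.

On $I_1$, Lemma B.1 writes $u$ as a function bounded in $L^p$ plus a function that tends to zero in $L^2$. Interpolation gives $\sum\pi_i|u_i|\ge c$. Since $u$ has mean zero and variance one, each of $\{u\ge c\}$ and $\{u\le-c\}$ contains a fixed fraction of the sample. Splitting the normalized rows by the sign of $u$ therefore lowers the one-cluster cost by some $c_1>0$ that is independent of $\ell$.

For unit rows, a partition with a cluster of proportion $\varsigma$ lowers that cost by at most $4\varsigma$. Since $\alpha_n\to1$, both returned clusters have proportion at least $c_1/5$. Choose $\ell$ with $\ell^d\le c_1/10$. The error is then at least $c_1/10$ under either matching of the labels. □
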